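\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat e}
\newcommand{\hf}{\hat f}
\newcommand{\mm}{\mathfrak m}

\title[Two-choice regulation in balanced closed networks]{Two-choice regulation in balanced closed networks: an asymptotic product form beyond the mean field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a bike-sharing model with $N$ one-server queues of capacity $K$, one infinite-server queue and $sN$ customers. The queues form a fixed number $C\ge2$ of clusters of comparable sizes, and a customer joins the shorter of two queues drawn in one cluster. If all clusters have the same utilization, the mean-field equilibrium is that of a homogeneous network. We show that the finite network behaves differently when $K=N^{o(1)}$, $(\log_2N)/K\to a$ and $s/K\to\sigma\in(a,1)$. The loads of the clusters then remain random, with a law that is asymptotically of an explicit product form. The proportion of empty or full queues is equivalent to $(C-1)/(N(s-\log_2N))$ for $\sigma$ below an explicit threshold, and is of order $1/(K\sqrt{N\ln N})$ above it.
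\end{abstract}

\maketitle

\section{Introduction}

{\bf Product-form networks.} The stationary law of a Gordon--Newell network factorizes over the nodes. Much of what is known about large closed networks and vehicle-sharing systems rests on this fact \cite{MY,FT}. The factorization is lost when customers compare two queues and join the shorter one.

{\bf Mean-field techniques.} The usual substitute is to let the number $N$ of queues grow at fixed capacity $K$, and to read the performance from the equilibrium of an ODE. Under stability assumptions the error is $O(1/N)$ \cite{Gast}. This says little when the predicted quantity is exponentially small in $K$. In a large bike-sharing system, $K$ is about $30$ and $\log_2N$ is about $10$.

{\bf Motivation.} Call a queue \emph{problematic} if it is empty or full, and let $s$ be the number of customers per queue. For a homogeneous network with two choices, Fricker and Gast \cite{FG} bound the mean-field proportion of problematic queues by $4\sqrt K2^{-K/2}$, on a plateau extending roughly from $s=K/2$ to $s=K-\log_2K$. Fricker and Servel \cite{FS} group the queues in clusters, with both choices made in the same cluster. They find that sizing cannot compensate for unequal utilizations, and they point to balancing the clusters as the remedy.

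Is a balanced network then as good as a homogeneous one? Their mean-field equilibria coincide. However, no customer ever compares two clusters. The way the fleet is shared among clusters is controlled only by the empty and full queues, which the regulation makes very rare.

{\bf The results.} Take $C\ge2$ clusters with sizes $N_i\sim\bar\alpha_iN$, equal utilizations and a common capacity $K=N^{o(1)}$. Assume that $s$ and $K-s$ are at least of order $\ln N$. Let $P_N$ be the stationary proportion of problematic queues. We find three regimes.

If $s\le(1-\kappa)\log_2N$ for some $\kappa>0$, then $P_N$ is equivalent to its mean-field value, which is of order $2^{-s}$ (Proposition~\ref{mf}). Now let $(\log_2N)/K\to a$ and $s/K\to\sigma\in(a,1)$, and put $\sigma^*=a+(1-a)\min_i\bar\alpha_i$. Then (Proposition~\ref{main})
\[
P_N\sim\frac{C-1}{N(s-\log_2N)}\quad\text{if }\sigma<\sigma^*,
\qquad
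P_N\asymp\frac1{K\sqrt{N\ln N}}\quad\text{if }\sigma>\sigma^*.
\]
An explicit equivalent is also obtained in the last regime, except for at most one value of $\sigma$ when $C=2$. In both regimes $P_N$ exceeds its value for a single cluster by at least a power of $N$. So the answer is negative. Moreover, crossing $\sigma^*$, a threshold which the ODE does not see, multiplies $P_N$ by a factor of order $\sqrt{N/\ln N}$.

The reason is that the queue lengths of each cluster form a front of fixed shape and random position. For $s\ge(1-o(1))\log_2N$, the joint law of these positions is approximated, with polynomially small error, by a product form whose nodes are the clusters (Proposition~\ref{product}).

{\bf Related works.} The doubly exponential profile under two choices is due to \cite{VDK,Mitz}; see \cite{LM} for finite $N$. It is classical that a fixed number of queues with such routing act as one pooled queue in heavy traffic \cite{FoSa,MSY}. The closest work is that of Kalimulina \cite{Kal} on the open shortest-of-$d$ model in critical heavy traffic. She obtains diffusion limits and shows that the stationary empirical measure, centered at $\lfloor\log_dN\rfloor$, has a random limit. This already requires resolving empty queues at scale $1/N$. Thus the appearance of a random profile at height $\log_2N$ is not new here. To our knowledge, the product form for several interacting fronts, the effect of the finite capacity, the threshold $\sigma^*$ and the asymptotics of $P_N$ are new.

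Several tools are borrowed. These are the link between conservation, monotonicity and $\ell^1$ contraction \cite{CT}, the Baillon--Bruck bound for nonexpansive maps \cite{BB,CSV}, the study of one queue in the environment of the others \cite{BLP}, and the comparison of generators \cite{BD}, used with a contraction estimate of Eberle \cite{Eb}.

{\bf Outline of the paper.} The model is set up in Section~\ref{model}. The fronts and the product form are obtained in Section~\ref{conv}. They are applied to $P_N$ in Section~\ref{perf} and to fleet sizing in Section~\ref{dim}. Section~\ref{concl} lists the limits of the study. Two proofs are deferred to the Appendix.

\section{Model Description}\label{model}

The model is that of \cite{FS}. There are $M=sN$ customers. Cluster $i\in\{1,\dots,C\}$ has $N_i=\alpha_iN$ queues, with capacity $K$ and exponential services of rate $\lambda_i$. A served customer enters the infinite-server queue. From there, at rate $\mu$, she selects cluster $i$ with probability $\gamma_i$ and draws two of its queues independently and uniformly. She joins the shorter one, with ties broken at random. If both are full she stays where she is.

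The numbers $C,\mu,\lambda_i$ are fixed and $\alpha_i\to\bar\alpha_i>0$. Except in Proposition~\ref{lower}, the network is \emph{balanced},
\[
\gamma_i=\frac{\alpha_i\lambda_i}{\mu\Lambda},\qquad \Lambda=\frac1\mu\sum_j\alpha_j\lambda_j,
\]
and we assume that, for some fixed $\kappa>0$,
\begin{equation}\label{A}
K=N^{o(1)},\qquad \kappa\ln N\le s\le K-\kappa\ln N .
\end{equation}
The process is always stationary. Its generator is $L$ and its filtration is $(\mathcal F_t)$.

Let $Z=\Lambda N\rho$ be the number of customers in the infinite-server queue. Let $u_{i,k}$, $k\in\mathbb Z$, be the proportion of queues of cluster $i$ with at least $k$ customers. A queue of this cluster with $k<K$ customers receives one at rate $\lambda_i\rho(u_{i,k}+u_{i,k+1})$. Put
\[
m_i=\sum_{k=1}^Ku_{i,k},\quad e_i=1-u_{i,1},\quad f_i=u_{i,K},\quad P_N=\sum_i\alpha_i\E(e_i+f_i).
\]
The \emph{load} of cluster $i$ is $y_i=m_i+\lambda_i(\rho-1)/\mu$. It satisfies $-\lambda_i/\mu\le y_i=O(K)$, and the vector $y$ lies in the hyperplane
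\[
H=\Big\{y:\sum_i\alpha_iy_i=\bar y\Big\},\qquad\bar y=s-\Lambda .
\]
With $d_j=((1_{i=j}-\gamma_i)/\alpha_i)_{i\le C}$, for every function $\chi$ on $H$,
\begin{multline}\label{gen}
L\chi=N\mu\Lambda\sum_j\gamma_j\Big(\rho(1-f_j^2)\big[\chi(y+d_j/N)-\chi(y)\big]\\
+(1-e_j)\big[\chi(y-d_j/N)-\chi(y)\big]\Big).
\end{multline}
Since $\sum_j\gamma_jd_j=0$,
\begin{equation}\label{drift}
Ly_i=\lambda_i\Big(G_i-\sum_j\gamma_jG_j\Big),\qquad G_j=e_j-\rho f_j^2 .
\end{equation}

{\bf Fronts.} The sequence $\varphi_k(x)=\exp(-2^{k-x})$ solves $\varphi_{k+1}=\varphi_k^2$. Define
\[
\mm(x)=\sum_{k\ge1}\varphi_k(x)-\sum_{k\le0}(1-\varphi_k(x)),\qquad
\omega(t)=\sum_{k\in\mathbb Z}2^kt\,e^{-2^kt}.
\]
Then $\omega(2t)=\omega(t)>0$, $\mm'(x)=\omega(2^{-x})\ln2$ and $\mm(x+1)=\mm(x)+1$. So $\mm$ has a smooth inverse $x(y)=y+O(1)$, whose derivative is positive and periodic. For real $y$, set
\[
\he(y)=2^{-x(y)},\quad \hf(y)=\varphi_K(x(y)),\quad g=\he-\hf^2,\quad
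W(y)=\int_y^\infty\he+\int_{-\infty}^y\hf^2 .
\]
The function $g=-W'$ is decreasing, so $W$ is convex. We write $\he_i=\he(y_i)$ and $\hf_i=\hf(y_i)$. If $\psi$ is $\he$ or one of the $\varphi_k\circ x$ (which include $\hf$ and $\hf^2$), differentiation gives, for every $A>0$,
\begin{equation}\label{slow}
|\psi^{(j)}|\le c_A(\ln N)^j(\psi+N^{-A}),\qquad j=1,2 .
\end{equation}
Hence $\psi+N^{-A}$ changes by a factor $e^{O(r\ln N)}$ when its argument moves by $r$.

{\bf Conventions.} The letter $c$ denotes positive constants which may vary, and $A$ is an arbitrarily large fixed exponent. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-A})$ for all $A$. As in \cite{EKY}, $X\prec Y$ or $X=O_\prec(Y)$ means that, for every $\delta>0$, $|X|\le N^\delta Y$ w.o.p., uniformly in the indices. In particular $K\prec1$. For polynomially bounded variables, $X\prec Y$ implies $\E|X|\prec\E Y+N^{-A}$.

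The total jump rate is $O(NK)$. Thus, by stationarity, a property of the state which holds w.o.p.\ holds w.o.p.\ throughout $[0,N]$. Also, by Bernstein's inequality, the martingale parts of $\rho$, $u_{i,k}$ and $y_i$ are $O_\prec(N^{-1/2})$ on time intervals of length $N^{o(1)}$.

\section{Convergence Results}\label{conv}

\subsection{The drift is small}
The state $V=(\rho,(u_{i,k})_{i\le C,1\le k\le K})$ has drift $F(V)$, where
\[
F_{i,k}=\lambda_i\big(\rho(u_{i,k-1}^2-u_{i,k}^2)-u_{i,k}+u_{i,k+1}\big),\quad
F_\rho=\mu\sum_i\gamma_i\big(u_{i,1}-\rho(1-u_{i,K}^2)\big).
\]
We cannot expect $V$ to be near the equilibrium point. We show instead that $F(V)$ is small in the norm $\|v\|=\Lambda|\rho|+\sum_{i,k}\alpha_i|u_{i,k}|$.

\begin{lemma}\label{small}
$\|F(V)\|\prec N^{-1/6}$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the convex set defined by $\rho\ge0$, $1\ge u_{i,1}\ge\dots\ge u_{i,K}\ge0$ and $\|v\|=s$. Let $J=I+F/R$, where $R$ is a large multiple of $K$. The map $J$ preserves the linear form $\Lambda\rho+\sum\alpha_iu_{i,k}$. On $\mathcal V$ it keeps $\rho$ nonnegative, and it acts on each vector $(u_{i,k}-u_{i,k+1})_k$ as one step of a birth and death chain. So $J\mathcal V\subset\mathcal V$. Its Jacobian on $\mathcal V$ has nonnegative entries and preserves the same linear form. Therefore $J$ is nonexpansive.

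For a nonexpansive self-map $J$ of a convex subset $\mathcal V$ of a normed space and $\tau\in(0,1)$, the iterates $v_n=(1-\tau)v_{n-1}+\tau Jv_{n-1}$ satisfy
\[
\|Jv_n-v_n\|\le\operatorname{diam}(\mathcal V)/\sqrt{\pi n\tau(1-\tau)}
\]
\cite[Theorem 1]{CSV}. For $\tau=Rt/n$ this is the Euler scheme of $\dot v=F(v)$. Letting $n\to\infty$, the flow $\Phi_t$ is a nonexpansive self-map of $\mathcal V$, and $\|F(\Phi_tv)\|\le2s\sqrt{R/(\pi t)}$.

Since $F$ is $2R$-Lipschitz, Gronwall's lemma gives $\|V(1/R)-\Phi_{1/R}V(0)\|\prec N^{-1/2}$. The flow does not amplify these errors. Hence $\|V(t)-\Phi_tV(0)\|\prec tN^{-1/2}$ when $t\le N$ is a multiple of $1/R$, and $\|F(V(t))\|\prec t^{-1/2}+tN^{-1/2}$. Take $t\sim N^{1/3}$.
\end{proof}

\subsection{Convergence to a front}

\begin{lemma}\label{front}
There is $c_0\in(0,1/7]$ such that, with $\eta=N^{-c_0}$,
\[
|\rho-1|+e_i+f_i+\he_i+\hf_i+\sup_{k\in\mathbb Z}|u_{i,k}-\varphi_k(x(y_i))|\prec\eta .
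\]
\end{lemma}

\begin{proof}
Put $\zeta=N^{-1/7}$ and drop the index $i$. Sum $F_{i,l}$ over $l>k$. By Lemma~\ref{small}, w.o.p., in every cluster,
\begin{equation}\label{flux}
|\rho u_k^2-u_{k+1}-\rho f^2|\le\zeta,\qquad0\le k\le K .
\end{equation}
The rest of the proof is deterministic. For $k=0$,
\begin{equation}\label{flux0}
|\rho-1+e-\rho f^2|\le\zeta .
\end{equation}
Combining the two inequalities,
\begin{equation}\label{step}
u_k-u_{k+1}\ge\rho u_k(1-u_k)+eu_k+\rho f^2(1-u_k)-2\zeta .
\end{equation}
Summing over $0\le k\le K$ gives
\[
\rho\sum_ku_k(1-u_k)+e(1+m)+\rho f^2(K-m)\le2 .
\]
The cluster with the smallest $m$ has $m\le s$, hence $\rho f^2=o(1)$, and \eqref{flux0} gives $\rho\le1+o(1)$. The cluster with the largest $m$ then has $m\ge s-2\Lambda$, hence $e=o(1)$, and $\rho\ge1-o(1)$.

In any cluster, let $k^*$ be the last index with $u_{k^*}\ge1/2$. Then $|m-k^*|\le2\sum_ku_k(1-u_k)\le5$. If $e\ge4\zeta$, \eqref{step} gives $1-u_{k+1}\ge\frac43(1-u_k)$ for $k\le k^*$. If $\rho f^2\ge4\zeta$, it gives $u_{k+1}\le\frac34u_k$ for $k>k^*$. Therefore
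\[
e\le4\zeta+(3/4)^{k^*},\qquad f\le3\sqrt\zeta+(3/4)^{K-k^*}.
\]
By \eqref{A}, $e\le N^{-c}$ where $m$ is largest, $f\le N^{-c}$ where $m$ is smallest, and $\min(e,f)\le N^{-c}$ in every cluster. Now \eqref{flux0} bounds first $|\rho-1|$, and then $e+f$ in every cluster, by $\eta=N^{-c_0}$ with $c_0$ small enough.

By \eqref{flux}, $u_{k+1}=u_k^2+O(\eta)$ for all $k\in\mathbb Z$. In particular $u_{k^*}\in[1/2,3/4]$. Choose $\xi$ with $\varphi_{k^*}(\xi)=u_{k^*}$. The square root is a strict contraction of $[1/2,1]$. The square is a strict contraction of $[0,1/3]$, which both sequences have entered at index $k^*+2$. Iterating downwards and upwards from $k^*$, we get $\sup_k|u_k-\varphi_k(\xi)|=O(\eta)$.

In particular $1-\varphi_0(\xi)$ and $\varphi_K(\xi)$ are $O(\eta)$, and the terms of $\mm(\xi)$ with $k\notin[1,K]$ add up to $O(\eta)$. Thus $\mm(\xi)=m+O(K\eta)=y+O(K\eta)$, so $\xi=x(y)+O(K\eta)$. The lemma follows.
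\end{proof}

The drift \eqref{drift} competes with a noise of variance of order $1/N$ per unit time. So $e_i$ must be known at scale $1/N$, and $f_i$ at scale $N^{-1/2}$. From now on, $\eps=\eta^{1/4}$ and $T=K^2\ln^2N$. By \eqref{drift} and Lemma~\ref{front},
\begin{equation}\label{frozen}
\sup_{t\le T}|y(t)-y(0)|\prec\eta .
\end{equation}

\begin{proposition}\label{fine}
In a balanced network satisfying \eqref{A}, for every cluster $i$:
\begin{itemize}
\item[(i)] $|e_i-\he_i|\prec\eps\he_i+(\he_i/N)^{1/2}+1/N$ and $|f_i-\hf_i|\prec\eps\hf_i+(\hf_i/N)^{1/2}+1/N$;
\item[(ii)] $|\E(e_i(T)\mid\mathcal F_0)-\he_i(0)|\prec\eps\he_i(0)+N^{-A}$, where $\he_i(0)=\he(y_i(0))$;
\item[(iii)] if $y_i\le K-\sqrt{\ln N}$ w.o.p., then $\E f_i=O(N^{-A})$.
\end{itemize}
\end{proposition}

See the Appendix for the proof. From (i), Lemma~\ref{front} and (ii) we deduce
\begin{gather}
|\rho f_i^2-\hf_i^2|\prec\eps\hf_i^2+\hf_i^{3/2}N^{-1/2}+\hf_i/N+N^{-2},\label{f2}\\
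\E e_i=(1+o(1))\E\he_i+O(N^{-A}).\label{meane}
\end{gather}

\subsection{Product form of the invariant measures}
The next lemma, also proved in the Appendix, keeps the fronts away from $0$ and $K$.

\begin{lemma}\label{confine}
Let $q=\max(\he(\bar y),1/N)$ and $\theta=\eps+(Nq)^{-1/2}$. Then
\[
|g(y_i)-g(\bar y)|\prec\theta q,\qquad\he_i+\hf_i^2\prec q .
\]
\end{lemma}

Let $\Pi_N$ be the probability measure on $H$ with density proportional to
\[
\prod_{i=1}^Ce^{-N_iW(y_i)} .
\]

\begin{proposition}\label{product}
Consider a balanced network satisfying \eqref{A}, with $C\ge2$ and $s\ge(1-o(1))\log_2N$. There is $c>0$ such that, for $N$ large and every $h\in C_b^2(H)$,
\[
|\E h(y)-\Pi_N(h)|\le N^{-c}\|h\|_{C^2}.
\]
\end{proposition}

\begin{proof}
Assume $\|h\|_{C^2}\le1$. Here $q\prec1/N$, so Lemma~\ref{confine} and Proposition~\ref{fine} give
\begin{equation}\label{1N}
e_i+\he_i+\hf_i^2\prec1/N .
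\end{equation}

\emph{Tails of $\Pi_N$.} Let $U=\sum_iN_iW(y_i)\ge0$ and $y^\circ=(\bar y,\dots,\bar y)$. On the unit ball around $y^\circ$ we have $U\le N^{o(1)}$. Hence $\int_He^{-U}\ge\exp(-N^{o(1)})$. Let $\mathcal B$ be the ball of radius $c_1K$ around $y^\circ$, with $c_1$ so large that it contains a unit neighborhood of all possible loads. For $c_1$ large, every point of $H\setminus\mathcal B$ has a coordinate below $-c|y-y^\circ|$, so that $U\ge cN2^{c|y-y^\circ|}$ there. Moreover, by \eqref{slow}, $\he_i+\hf_i^2>N^{\delta-1}$ implies $U\ge cN^\delta/\ln N$. As $\mathcal B$ has volume $N^{o(1)}$, for each $\delta>0$,
\begin{equation}\label{tail}
\Pi_N(\mathcal B^c)+\Pi_N\big((1+\he_i)1_{\{\he_i+\hf_i^2>N^{\delta-1}\}}\big)=O(N^{-A}).
\end{equation}

\emph{The Poisson equation.} Let $\partial_j$ be the derivative along $d_j$. The $d_j$ span the directions of $H$. So $\sum_j\gamma_j\partial_j^2$ is the Laplacian of a Euclidean structure on $H$, equivalent to the usual one uniformly in $N$. Balls and gradients are taken for this structure. Since $\partial_jU=-N(g(y_j)-\sum_i\gamma_ig(y_i))$ and $\sum_j\gamma_j\partial_j=0$,
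\[
\mathcal A:=\sum_j\gamma_j\big(\partial_j^2+Ng(y_j)\partial_j\big)=\Delta-\nabla U\cdot\nabla .
\]
Let $\tilde U=U+\operatorname{dist}(\cdot,\mathcal B)^6$, and let $\tilde\Pi$ have density proportional to $e^{-\tilde U}$. By \eqref{tail}, $\tilde\Pi(h)=\Pi_N(h)+O(N^{-A})$.

We use \cite[Corollary 2 and Remark 5]{Eb}. If a potential $\tilde U$ is convex, with Hessian at least the identity outside a ball of radius $r\ge1$, then the semigroup $Q_t$ of $\Delta-\nabla\tilde U\cdot\nabla$ satisfies $\operatorname{Lip}(Q_th)\le2e^{-ct/r^2}\operatorname{Lip}(h)$, with $c$ universal. This applies with $r=2c_1K$. Thus $\chi=-\int_0^\infty(Q_th-\tilde\Pi(h))\,dt$ satisfies
\[
|\nabla\chi|=O(K^2),\qquad\mathcal A\chi=h-\tilde\Pi(h)\ \text{ in }\mathcal B .
\]
Suppose that $B\ge\ln N$ bounds the derivatives of $U$ of orders $1$ to $3$ on a ball of radius $1/B$ in $\mathcal B$. Rescale this ball to the unit ball. The interior Schauder estimates \cite[Chapter 6]{GT} then bound the derivatives of $\chi$ of orders $1$ to $3$ at its center by $O(B^2K^2)$. By \eqref{slow} and \eqref{1N}, these derivatives are therefore $O_\prec(1)$ within distance $1/\ln N$ of the random point $y$. They are always polynomially bounded there.

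\emph{Comparison of the generators.} Taylor's formula in \eqref{gen} and Lemma~\ref{front} give
\[
\frac N{\mu\Lambda}L\chi=\mathcal A\chi+N\sum_j\gamma_j(G_j-g(y_j))\partial_j\chi+O_\prec(\eta).
\]
The left-hand side has mean zero. By \eqref{f2} and \eqref{1N}, $N|\rho f_j^2-\hf_j^2|\prec\eps$. The term $N(e_j-\he_j)$ need not be small, but it averages out. Indeed, by stationarity, \eqref{frozen}, \eqref{1N} and Proposition~\ref{fine}(ii),
\begin{align*}
\E\big[e_j\,\partial_j\chi(y)\big]&=\E\big[e_j(T)\,\partial_j\chi(y(0))\big]+O_\prec(\eta/N)\\
&=\E\big[\he_j\,\partial_j\chi(y)\big]+O_\prec(\eps/N).
\end{align*}
Hence $\E h(y)-\tilde\Pi(h)=\E\mathcal A\chi(y)=O_\prec(\eps)$, uniformly in $h$.
\end{proof}

\section{Performance Analysis}\label{perf}

\subsection{The mean-field range}
By \cite[Proposition 2]{FS}, $F$ has a unique zero in $\mathcal V$. In a balanced network all clusters have the same profile at this point, namely that of a homogeneous network with $\lambda/\mu=\Lambda$. Let $P^{\rm mf}$ be the corresponding proportion of problematic queues.

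\begin{proposition}\label{mf}
In a balanced network satisfying \eqref{A},
\[
P^{\rm mf}=(1+o(1))\,\he(\bar y)+O(N^{-A}),\qquad\text{where }\he(\bar y)\asymp2^{-s}.
\]
The same formula holds for $P_N$ if $C=1$, or if $s\le(1-\kappa)\log_2N$.
\end{proposition}

\begin{proof}
If $C=1$, then $y_1=\bar y$. If $s\le(1-\kappa)\log_2N$, then $q=\he(\bar y)$ and $\theta\le N^{-c}$ in Lemma~\ref{confine}. The function $g$ is decreasing and equivalent to $\he$ on $[\bar y-1,\bar y+1]$, so $y_i=\bar y+o(1)$ w.o.p. In both cases \eqref{meane} and Proposition~\ref{fine}(iii) give the formula for $P_N$.

The proof of Lemma~\ref{front} applies to the zero of $F$, at which $y_i=\bar y+O(\eta)$. There the queue length law is invariant for birth rates $\rho(u_k+u_{k+1})$ and death rate $1$. It thus lies stochastically between the laws $\nu^\pm$ of the Appendix, taken with $\zeta=\eta$. The estimates \eqref{nu} and \eqref{nuK} give the formula for $P^{\rm mf}$.
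\end{proof}

\subsection{The two regimes beyond the mean field}
Assume now that
\begin{equation}\label{B}
K=N^{o(1)},\qquad\frac{\log_2N}K\to a,\qquad\frac sK\to\sigma,\qquad0\le a<\sigma<1 .
\end{equation}
This implies \eqref{A}. Define
\[
\mathcal D=\Big\{z\in[a,1]^C:\sum_i\bar\alpha_iz_i=\sigma\Big\},\qquad
\sigma_i=a+\bar\alpha_i(1-a),\qquad\sigma^*=\min_i\sigma_i .
\]
Let $p_i$ be the density of $z_i$ under the uniform law on $\mathcal D$. Its values at $a$ and $1$ are understood as one-sided limits. Note that $p_i(1)>0$ if $\sigma>\sigma_i$, and $p_i(1)=0$ if $\sigma<\sigma_i$.

\begin{proposition}\label{main}
In a balanced network with $C\ge2$ satisfying \eqref{B}, $(m_i/K)_{i\le C}$ converges in distribution to the uniform law on $\mathcal D$. Moreover:
\begin{itemize}
\item[(i)] If $\sigma<\sigma^*$, then $\E f_i=O(N^{-A})$ for all $i$, and
\[
P_N\sim\frac{C-1}{N(s-\log_2N)} .
\]
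\item[(ii)] If $\sigma>\sigma^*$, then $P_N\asymp1/(K\sqrt{N\ln N})$. Unless $C=2$ and $\sigma\in\{\sigma_1,\sigma_2\}$,
\[
P_N\sim\frac1K\sqrt{\frac{\pi\,\omega(\ln N)}{N\ln N}}\ \sum_{i=1}^C\sqrt{\bar\alpha_i}\,p_i(1).
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The limit law.} The functions $w_i(z)=e^{-N_iW(Kz)}\le1$ converge to $1_{[a,1]}$, locally uniformly off $\{a,1\}$. They have uniform exponential tails outside $[0,1]$, so they also converge in $L^1$. Hence, under $\Pi_N$, $y/K$ converges to the uniform law on $\mathcal D$. Proposition~\ref{product} and Lemma~\ref{front} give the first assertion.

Under $\Pi_N$ the density of $y_i/K$ is $w_iS_i$, where $S_i(z)$ is proportional to the convolution of the $w_j(\cdot/\alpha_j)$, $j\ne i$, evaluated at $\bar y/K-\alpha_iz$. The normalizing constant has a positive limit since $a<\sigma<1$. So the $S_i$ are uniformly bounded. If $C\ge3$ they converge uniformly to a continuous function, which equals $p_i$ on $[a,1]$. If $C=2$ they converge to a step function, locally uniformly off its two jumps. A jump is at $1$ only if $\sigma=\sigma_i$, and at $a$ only if $\sigma=\sigma_{3-i}$.

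\emph{Reduction to $\Pi_N$.} Truncate $N\he(y_i)$ and $\sqrt N\hf(y_i)$ smoothly at height $N^\delta$. By \eqref{slow} the resulting functions have $C^2$ norm $O(N^\delta\ln^2N)$. By \eqref{1N} and \eqref{tail}, the truncation changes their means by $O(N^{-A})$ under both laws. Take $\delta$ small and apply Proposition~\ref{product}, then \eqref{meane} and Proposition~\ref{fine}(i). We obtain
\begin{equation}\label{transfer}
\begin{aligned}
\E e_i&=(1+o(1))\Pi_N(\he_i)+O(N^{-1-c}),\\
\E f_i&=(1+o(1))\Pi_N(\hf_i)+O(N^{-1/2-c}).
\end{aligned}
\end{equation}

\emph{Empty queues.} We have
\[
\Pi_N(\he_i)=\frac1K\int\he(y)e^{-N_iW(y)}S_i(y/K)\,dy .
\]
The function $N_i\he(y)\exp(-N_i\int_y^\infty\he)$ is a probability density, under which $y-\log_2N$ is tight. So $\Pi_N(\he_i)=O(1/(NK))$ in all cases. For $y=\log_2N+O(1)$ we have $N_i\int_{-\infty}^y\hf^2\to0$. Hence, if $\sigma<\sigma^*$,
\[
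\Pi_N(\he_i)=\frac{p_i(a)+o(1)}{N_iK}.
\]
In this case the constraints $z_j\le1$ are inactive and $\mathcal D$ is a simplex. The variable $\bar\alpha_i(z_i-a)/(\sigma-a)$ has the Beta$(1,C-1)$ law, so $p_i(a)=\bar\alpha_i(C-1)/(\sigma-a)$. Therefore $\E e_i\sim(C-1)/(NK(\sigma-a))$ for every $i$.

By \eqref{1N}, for each $\delta>0$, w.o.p.\ all the $y_j$ exceed $(1-\delta)\log_2N$. Since $y\in H$ and $\sigma<\sigma^*$, this forces $y_i\le(1-c)K$ when $\delta$ is small. Proposition~\ref{fine}(iii) completes the proof of (i).

\emph{Full queues.} Consider
\[
I=\int\hf(y)\exp\Big(-N_i\int_{-\infty}^y\hf^2\Big)dy .
\]
With $t=2^{K-x(y)}$ we have $\hf=e^{-t}$ and $|dy|=\omega(t)\,dt/t$. Put $t_0=\frac12\ln N$, $\beta=\omega(t_0)/t_0$ and $v=e^{-t}\sqrt{N_i\beta}$. Then
\[
I=\sqrt{\frac\beta{N_i}}\int\frac{\omega(t)}{\beta t}\exp\Big(-N_i\int_t^\infty e^{-2r}\omega(r)\frac{dr}r\Big)dv .
\]
The range $t<t_0/2$ contributes $O(N^{-A})$ to $I$. Indeed, $N_i\int_{-\infty}^y\hf^2$ is there at least $c\sqrt N/\ln N$, with slope in $y$ at least $c\sqrt N$. On $t\ge t_0/2$ the integrand is $O(1)$ for $v\le1$, and $O(e^{-cv^2})$ for $v\ge1$, because then $t\le t_0$. For fixed $v$ we have $t/t_0\to1$. As $\ln\omega$ is a uniformly continuous function of $\ln t$, the integrand tends to $e^{-v^2/2}$. By dominated convergence and $\omega(t_0)=\omega(\ln N)$,
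\[
I\sim\sqrt{\frac{\pi\beta}{2N_i}}=\sqrt{\frac{\pi\,\omega(\ln N)}{N_i\ln N}} .
\]
All but a vanishing fraction of $I$ comes from $y=K-O(\ln\ln N)$. There $N_i\int_y^\infty\he\to0$, since $a<1$. Thus $\Pi_N(\hf_i)=O(I/K)$ in all cases, and $\Pi_N(\hf_i)=(p_i(1)+o(1))I/K$ unless $C=2$ and $\sigma=\sigma_i$. If $\sigma>\sigma^*$, then $p_i(1)>0$ for a smallest cluster. The empty queues and the errors in \eqref{transfer} are then negligible, and (ii) follows.
\end{proof}

{\bf Remark.} The function $\omega$ oscillates around $1/\ln2$ with a relative amplitude of about $10^{-5}$. For two clusters of equal size, $\sigma^*=(1+a)/2$ and (ii) reads
\[
P_N\sim\frac1{K-s}\sqrt{\frac{\pi\,\omega(\ln N)}{2N\ln N}} .
\]
The square root has a simple origin. A front is stopped by a drift of order about $1/N$. At the bottom this drift is $e_i$. At the top it is $f_i^2$, because a return fails only if both queues are full.

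\section{Dimensioning the System}\label{dim}

{\bf One-cluster case.} Under \eqref{A}, Proposition~\ref{mf} shows that the mean-field value is reliable, up to an error smaller than any power of $N$. In particular the exponential gain of \cite{FG} is achieved by the finite network when $K$ is a multiple of $\ln N$, however large.

{\bf Several clusters.} With two clusters or more, $P_N$ is at least of the order of the inverse fleet size, whether or not the network is balanced.

\begin{proposition}\label{lower}
Let $C\ge2$, $K=N^{o(1)}$ and $1\le M\le\sigma NK$ with $\sigma<1$ fixed. Let the routing probabilities $\gamma_i$ be arbitrary but bounded away from $0$. Then $P_N\ge c/M$ for $N$ large.
\end{proposition}

\begin{proof}
Some cluster always has $f_i\le\sigma$. So $Z$ decreases at rate at least $cZ$ and increases at rate $O(N)$. It is thus dominated by a Poisson variable of mean $O(N)$, and $\E(Zf_j^2)=O(NP_N+e^{-cN})$. Let $Y=N_1m_1+\gamma_1Z\in[0,M]$. Its drift is a constant plus
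\[
\sum_j(1_{j=1}-\gamma_1)(\lambda_jN_je_j-\mu\gamma_jZf_j^2).
\]
Since $\E LY=0$, we get $\E|LY|=O(NP_N+e^{-cN})$. Now use $\E L(Y^2)=0$, keeping only the services in cluster $1$ in the quadratic variation:
\[
(1-\gamma_1)^2\lambda_1N_1(1-\E e_1)\le2M\,\E|LY| .
\]
This proves the claim if $\E e_1\le1/2$. Otherwise $P_N\ge\alpha_1/2$.
\end{proof}

Under \eqref{B}, a balanced network attains the optimal order $1/(NK)$ when $\sigma<\sigma^*$, and misses it when $\sigma>\sigma^*$. As $\sigma$ increases to $\sigma^*$, the limit of $NKP_N$ decreases to $(C-1)/(\bar\alpha_{\min}(1-a))$. Among the regimes of Proposition~\ref{main}, one should therefore take $s$ slightly below
\[
s^*=\bar\alpha_{\min}K+(1-\bar\alpha_{\min})\log_2N .
\]
In words, after $\log_2N$ bikes are placed in every station, the rest of the fleet should fit in the smallest cluster. If $\sigma^*<1/2$, this size lies below the whole mean-field plateau.

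\section{Conclusion}\label{concl}

Two choices equalize the queues of a cluster so well that, above $\log_2N$ customers per queue, almost nothing regulates the exchanges between clusters. The loads then follow an asymptotic product form. Balanced clusters do not recover the performance of a homogeneous network, and they call for a different fleet size.

The asymptotic results assume exact balance, a fixed number of clusters, a common capacity $K=N^{o(1)}$, and that all customers choose. Proposition~\ref{product} covers the windows around $s=\log_2N$ and $s=s^*$, but we have not evaluated $P_N$ inside them. The case $K-s=o(\ln N)$ is not treated. It would be useful to know how many choices across clusters are needed to restore the mean-field performance.

\section{Appendix}

\subsection{Proof of Proposition~\ref{fine}}
Fix a cluster and drop its index. For $1/(\eps N)\le\zeta\le\eta$, consider the assertion
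\begin{equation}\tag{$I_\zeta$}
|u_k-\varphi_k(x(y))|\prec\eps\varphi_k(x(y))+\zeta,\qquad0\le k\le K .
\end{equation}
It holds for $\zeta=\eta$ by Lemma~\ref{front}. We assume $(I_\zeta)$ and improve it.

\emph{Comparison with independent queues.} Write $\varphi_k=\varphi_k(x(y(0)))$, $\he=\he(y(0))$ and $b_k=\varphi_k+\varphi_{k+1}$. Fix a small $\delta>0$ and put
\[
b_k^\pm=\max\big(0,\ b_k\pm N^\delta(\eps b_k+\zeta)\big).
\]
These sequences are $\mathcal F_0$-measurable and nonincreasing. By $(I_\zeta)$, Lemma~\ref{front}, \eqref{slow} and \eqref{frozen}, w.o.p.
\[
b_k^-\le\rho(t)(u_k(t)+u_{k+1}(t))\le b_k^+,\qquad t\le T,\ 0\le k<K .
\]
Construct the network from independent Poisson processes attached to the queues. Each queue has one for services, and one of intensity $\lambda\,dt\,dz$ on $\mathbb R_+^2$ for arrivals. A point $(t,z)$ is accepted by a queue of length $k<K$ if $z\le\rho(u_k+u_{k+1})$.

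With the same processes and initial length, attach to each queue two chains on $\{0,\dots,K\}$, with birth rates $\lambda b_k^\pm$ and death rate $\lambda$. W.o.p.\ every queue stays between its two chains until time $T$. Given $\mathcal F_0$, the upper chains are independent, and so are the lower ones.

Run two independent copies of one such chain. Until they meet, their distance is a supermartingale in $[0,K]$, with unit jumps at rate at least $\lambda$. So they meet in mean time at most $K^2/\lambda$. At time $T$ the law of each chain is therefore within $e^{-c\ln^2N}$ of its invariant law $\nu^\pm$, where $\nu^\pm(k)\propto\prod_{j<k}b_j^\pm$.

\emph{The invariant laws.} The sequence $\nu(k)=\varphi_k-\varphi_{k+1}$ satisfies $\nu(k+1)=b_k\nu(k)$. Let $l$ be the first $k\in[0,K)$ with $b_k<\zeta/\eps$, and $l=K$ if there is none. For $j<l$ we have $b_j^\pm=b_j(1+O(N^\delta\eps))$. So, with $\eps'=KN^\delta\eps$,
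\[
n^\pm(k):=\nu(0)\prod_{j<k}b_j^\pm=\nu(k)(1+O(\eps')),\qquad k\le l .
\]
If $l<K$, then $\nu(l)\le\zeta/\eps$, and $b_j,b_j^\pm\le2\zeta/\eps$ for $j\ge l$. So $\nu(k)$ and $n^\pm(k)$ are at most $(2\zeta/\eps)^{k-l+1}$ for $l<k\le K$. By Lemma~\ref{front},
\[
\sum_{j=k}^K\nu(j)=\varphi_k-\varphi_K^2=\varphi_k(1+O_\prec(\eta)),
\]
and also $\varphi_0=1+O_\prec(\eta)$ and $\nu(0)=\he(1+O_\prec(\eta))$. Note that $(\zeta/\eps)^2\le\eps$. After normalizing $n^\pm$, we obtain w.o.p.
\begin{gather}
\nu^\pm(0)=\he(1+O(\eps')),\qquad\nu^\pm([k,K])=\varphi_k+O\big(\eps'\varphi_k+(\zeta/\eps)^2\big),\label{nu}\\
\nu^+(K)=O(N^{-A})\quad\text{if }y(0)\le K-\sqrt{\ln N}.\label{nuK}
\end{gather}
For \eqref{nuK}, observe that $l\le y(0)+O(\ln\ln N)$, so $K-l\to\infty$, while $2\zeta/\eps\le N^{-c}$.

\emph{Iteration.} Apply Bernstein's inequality to the independent chains. As $\delta$ is arbitrary, \eqref{nu} gives
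\begin{align*}
|u_k(T)-\varphi_k|&\prec\eps\varphi_k+(\zeta/\eps)^2+(\varphi_k/N)^{1/2}+1/N,\\
|e(T)-\he|&\prec\eps\he+(\he/N)^{1/2}+1/N .
\end{align*}
By \eqref{slow} and \eqref{frozen}, $y(0)$ may be replaced by $y(T)$ in these bounds, which then concern the stationary law. Since $(\varphi_k/N)^{1/2}\le\eps\varphi_k+1/(\eps N)$ and $(\zeta/\eps)^2\le\eps^2\zeta$, assertion $(I_{\zeta'})$ holds with $\zeta'=\max(\eps^2\zeta,1/(\eps N))$.

After a bounded number of steps $\zeta=1/(\eps N)$. Then $(\zeta/\eps)^2\le1/N$, and the last display gives (i). By Markov's inequality, the conditional probability given $\mathcal F_0$ that the comparison fails is $O_\prec(N^{-A})$. So (ii) follows from \eqref{nu}, and (iii) from \eqref{nuK}. \qed

\subsection{Proof of Lemma~\ref{confine}}
Let $X_i=(g(y_i)-g(\bar y))/q$ and $X=\max_i|X_i|$, so that $X=O(N)$. By \eqref{A}, $\hf(\bar y)^2\le1/N$. By monotonicity, $\min(\he,\hf^2)\le q$ everywhere, and hence
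\begin{equation}\label{sum}
\he_i+\hf_i^2\le|g(y_i)|+2q\le q(X+3).
\end{equation}
As $\theta\le2$, it is enough to prove that $X\prec\theta$. Proposition~\ref{fine}(i), \eqref{f2} and \eqref{sum} give
\[
|G_i-g(y_i)|/q\prec\eps X+\theta(1+X^{3/4}).
\]
Fix an odd integer $p$. Let $\Psi=\sum_i\alpha_i\psi(y_i)$, where $\psi'=((g-g(\bar y))/q)^p$. By \eqref{slow} and \eqref{sum}, $|\psi''|\prec(X+\theta)^{p-1}(1+X)$ within distance $O(1/N)$ of $y_i$. Use Taylor's formula, \eqref{drift} and $1/(Nq)\le\theta^2$ to get
\[
\frac{L\Psi}q=\frac{\mu\Lambda}2\sum_{i,j}\gamma_i\gamma_j(X_i^p-X_j^p)\frac{G_i-G_j}q+O_\prec\big(\theta^2(X+\theta)^{p-1}(1+X)\big).
\]
Because $y\in H$ and $g$ is monotone, $\min_iX_i\le0\le\max_iX_i$. Therefore
\[
\sum_{i,j}\gamma_i\gamma_j(X_i^p-X_j^p)(X_i-X_j)\ge cX^{p+1}.
\]
Now $\E L\Psi=0$ yields
\[
\E X^{p+1}\prec\eps\,\E X^{p+1}+\theta\,\E(X^p+X^{p+3/4})+\theta^2\,\E\big((X+\theta)^{p-1}(1+X)\big).
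\]
The first term on the right is absorbed in the left-hand side. Let $r=(\E X^{p+1})^{1/(p+1)}$. If $r\ge\theta$, H\"older's inequality gives $r\prec\theta+\theta r^{3/4}$, whence $r\prec\theta+\theta^4$. So $r\prec\theta$ in all cases. Since $p$ is arbitrary, Markov's inequality gives $X\prec\theta$. \qed

\end{document}
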